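# A Short Convergence Proof for Block-Iterative Algorithms with Underrelaxed Bregman Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor and Herman proved that their block-iterative scheme with underrelaxed Bregman projections solves the convex feasibility problem in $R^n$, provided that the positive weights are bounded away from zero and each of the finitely many sets is used infinitely often. In this theorem the Bregman function is also a Legendre function, and the sets have a common point in the closure of its zone. Each set must also meet the zone, since otherwise the iteration is undefined. We give a short direct proof, based on one observation: the Bregman distance from a cluster point, cut off at a small level, is nonincreasing up to summable errors. The same observation shows that the conditions on the weights can be replaced by divergence of the sum of the weights of each set, which answers a question of Censor and Herman.

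**Key Words.** convex feasibility, Bregman projections, block-iterative algorithms, underrelaxation, quasi-Fejér monotonicity.

## 1 Introduction

Given closed convex sets $C_1,\dots,C_m\subseteq R^n$, the *convex feasibility problem* asks for a point that lies in all of them. *Projection algorithms* approach such a point using only projections onto the individual sets; see Bauschke and Borwein [2] and Censor and Zenios [8]. Following Bregman [4], one may project with respect to the *Bregman distance*

$$D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad x\in\operatorname{cl}S,\ y\in S,\tag{1}$$

of a *Bregman function* $f$ with *zone* $S$ (Definition 10 in Section 7). The *Bregman projection* $P_\Omega(y)$ of $y$ onto a closed convex set $\Omega$ is the minimizer of $D(\cdot,y)$ over $\Omega\cap\operatorname{cl}S$.

Censor and Herman [5] defined underrelaxation for these projections and built from it a Bregman version of the block-iterative method of Aharoni and Censor [1]. Their main result, [5, Theorem 6], is that the iterates converge to a feasible point. Its proof follows the pattern of Bauschke and Borwein [3, Theorem 8.1] and Censor and Reich [7, Theorem 3.1].

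That proof has two parts after the basic Fejér inequality. The first shows that a feasible cluster point is the limit. The second excludes an infeasible cluster point. It divides the iteration into stretches in which all sets are used, and locates in each stretch the first use of a set that misses the cluster point. It then proves that the iterates at these times converge, extracts a further subsequence, and shows that the corresponding projections are bounded and converge to the same point. For orthogonal projections Szwarc [15] gave another argument, which involves up to $m$ rounds of subsequence extraction.

Two questions arise. (i) Can the theorem be proved without such constructions? (ii) Can its lower bound on the weights be replaced by the divergent-series condition of [1]? The second question is posed in [5, Section 4].

We answer both affirmatively. For a cluster point $z$ and a small $\delta>0$, we consider the truncated distance

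$$t_k:=\min\{\delta,\ D(z,x^k)\}.\tag{2}$$

A step that uses only sets containing $z$ does not increase $t_k$. Under the lower bound on the weights, any other step can occur only when $t_k$ is already within a summable error of its ceiling $\delta$. So $t_k$ converges, and its limit must be zero. This gives both convergence and feasibility. The proof needs no stretches, first-use times or nested subsequences, no bound on the projections, and no separate uniqueness argument.

Several ingredients are known. Proposition 4 is the Fejér computation of [5, (31)–(33)]. Proposition 1 is a form of the consistency property established by Solodov and Svaiter [14]; see also Kiwiel [11, Lemma 2.16]. Sorting the sets according to whether they contain a cluster point is standard; see [1], [5] and Elsner, Koltracht and Neumann [10]. The principle of paying for motion away from a cluster point by progress toward a feasible point goes back, for orthogonal projections, to [1]. Monotonicity up to summable errors is the quasi-Fejér property; see Combettes [9]. Our contribution is the use of (2) to reduce the convergence analysis to one scalar inequality, together with the answer to (ii). Apart from elementary convexity, the only result used without proof is the classical bijectivity of the gradient of a Legendre function, and it serves only to define the iterates.

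Sections 2 and 3 each establish one inequality, and Section 4 derives the theorem from them. Section 5 treats question (ii), and Section 6 illustrates the truncation with entropy projections; neither is needed for the main proof. The Appendix (Section 7) contains the definitions and the basic properties of projections.

## 2 A Separation Property of Bregman Distances

Throughout, $f$ is a Bregman function with zone $S=\operatorname{int}(\operatorname{dom}f)$ that is also a Legendre function. For each $y\in S$, the function $D(\cdot,y)$ is convex and nonnegative, and it vanishes at $y$. The following proposition takes the place of the triangle inequality.

**Proposition 1** *For every $z\in\operatorname{cl}S$ and $\rho>0$ there is a $\delta>0$ such that*

$$D(z,y)+D(p,y)\ge\delta\quad\text{whenever } y\in S,\ p\in\operatorname{cl}S,\ \|p-z\|\ge\rho.\tag{3}$$

*In particular, if $y^k\in S$ and $D(z,y^k)\to0$, then $y^k\to z$.*

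**Proof.** For $q\in\operatorname{cl}S$ put $g(q):=f(z)+f(q)-2f\left(\frac{z+q}{2}\right)$. Since $D(\cdot,y)-f$ is affine,

$$D(z,y)+D(q,y)=g(q)+2D\left(\tfrac{z+q}{2},y\right).\tag{4}$$

The function $g$ is continuous and, by strict convexity, positive for $q\ne z$. So there is a $\delta>0$ with $g\ge2\delta$ on the compact set $\{q\in\operatorname{cl}S\mid\|q-z\|=\rho\}$. For $p$ as in (3), the segment $[z,p]$ contains a point $q$ of this set. By convexity and nonnegativity, each of $D(z,y)$ and $D(q,y)$ is at most $D(z,y)+D(p,y)$. By (4) their sum is at least $2\delta$, which proves (3). For the last assertion take $p=y=y^k$, with $\rho$ arbitrary. ■

## 3 The Block-Iterative Algorithmic Scheme

We work in the following setting.

**Assumption 2** *The sets $C_1,\dots,C_m\subseteq R^n$ are closed and convex, each of them meets $S$, and $C:=\bigcap_{i=1}^mC_i\cap\operatorname{cl}S$ is nonempty.*

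Put $C_{m+1}:=R^n$. For an iterate $x^k\in S$ write $p_i^k:=P_{C_i}(x^k)$, so that $p_{m+1}^k=x^k$. By Proposition 13 in the Appendix, $p_i^k\in C_i\cap S$ and

$$D(u,p_i^k)\le D(u,x^k)-D(p_i^k,x^k)\quad\text{for all }u\in C_i\cap\operatorname{cl}S.\tag{5}$$

Given relaxation parameters $\lambda_i^k\in[0,1]$ and coefficients $v_i^k\ge0$ with $\sum_{i=1}^mv_i^k=1$, the step of [5] is

$$\nabla f(x^{k+1})=\sum_{i=1}^m v_i^k\left((1-\lambda_i^k)\nabla f(x^k)+\lambda_i^k\nabla f(p_i^k)\right).\tag{6}$$

In terms of the *weights* $w_i^k:=v_i^k\lambda_i^k$ for $i\le m$ and $w_{m+1}^k:=1-\sum_{i=1}^mw_i^k$, it reads

$$\nabla f(x^{k+1})=\sum_{i=1}^{m+1}w_i^k\nabla f(p_i^k),\qquad w_i^k\ge0,\quad\sum_{i=1}^{m+1}w_i^k=1.\tag{7}$$

This determines a unique $x^{k+1}\in S$, because $\nabla f$ maps $S$ bijectively onto a convex set (Theorem 12). The *block* used at step $k$ is $I(k):=\{i\mid 1\le i\le m,\ w_i^k>0\}$.

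**Remark 3** The requirement $C_i\cap S\ne\emptyset$ is not printed in [5, Theorem 6], but it is implicit there. If $w_i^k>0$, then (7) evaluates $\nabla f$ at a point of $C_i$, and a Legendre function has a gradient only on $S$. For instance, the step is undefined for $f(x)=x\log x$ and $C_1=\{0\}$. (This example also shows that [5, Theorem 13] should be read with $S$ in place of $\operatorname{cl}S$.) Every set is used in [5, Theorem 6], so Assumption 2 holds whenever the sequence in that theorem exists. We do not assume that $C$ meets $S$: all solutions may lie on the boundary of the zone.

We measure the progress made in step $k$ by the nonnegative number

$$r_k:=\sum_{i=1}^{m+1}w_i^k\left(D(p_i^k,x^k)+D(x^{k+1},p_i^k)\right).\tag{8}$$

**Proposition 4** *Under Assumption 2, if $u\in\operatorname{cl}S$ lies in $C_i$ for every $i\in I(k)$, then*

$$D(u,x^{k+1})\le D(u,x^k)-r_k.\tag{9}$$

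**Proof.** For any $u\in\operatorname{cl}S$, (1) gives

$$D(u,p_i^k)-D(x^{k+1},p_i^k)=f(u)-f(x^{k+1})-\langle\nabla f(p_i^k),u-x^{k+1}\rangle.$$

Averaging with the weights $w_i^k$ and using (7), we obtain

$$D(u,x^{k+1})=\sum_{i=1}^{m+1}w_i^k\left(D(u,p_i^k)-D(x^{k+1},p_i^k)\right).\tag{10}$$

For $u$ as in the statement, (5) applies to every term of positive weight, and (9) follows. ■

## 4 The Convergence Theorem

The condition on the weights is exactly that of [5].

**Condition 5** *(i) There is an $\varepsilon>0$ with $w_i^k\ge\varepsilon$ whenever $i\in I(k)$. (ii) Every index $1\le i\le m$ belongs to $I(k)$ for infinitely many $k$.*

**Theorem 6** (Censor and Herman) *Let $f$ be a Bregman function with zone $S=\operatorname{int}(\operatorname{dom}f)$ that is also a Legendre function, and let Assumption 2 and Condition 5 hold. Then, for every $x^0\in S$, the sequence generated by (7) converges to a point of $C$.*

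**Proof.** Fix $c\in C$. By (9), $D(c,x^k)\le D(c,x^0)$ for all $k$, and $\sum_kr_k\le D(c,x^0)$. The level sets of $D(c,\cdot)$ are bounded (Definition 10(iii)), so $\{x^k\}$ has a cluster point $z\in\operatorname{cl}S$. Choose $\rho>0$ such that every $C_i$ not containing $z$ is at distance at least $\rho$ from $z$. Take $\delta$ from Proposition 1 and put $t_k:=\min\{\delta,D(z,x^k)\}$. We claim that

$$t_{k+1}\le t_k+r_k/\varepsilon\quad\text{for all }k\ge0.\tag{11}$$

If $z\in C_i$ for all $i\in I(k)$, this follows from (9) with $u=z$. Otherwise $\|p_i^k-z\|\ge\rho$ for some $i\in I(k)$, and (3), (8) and Condition 5(i) give

$$\delta\le D(z,x^k)+D(p_i^k,x^k)\le D(z,x^k)+r_k/\varepsilon.\tag{12}$$

Hence $t_{k+1}\le\delta\le t_k+r_k/\varepsilon$, and the claim holds in this case too.

By (11), the sequence $t_k+\varepsilon^{-1}\sum_{j\ge k}r_j$ is nonincreasing. It tends to zero along a subsequence on which $x^k\to z$ (Definition 10(iv)), so it tends to zero. Thus $D(z,x^k)\to0$, and $x^k\to z$ by Proposition 1.

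Finally, the right-hand side of (12) tends to zero. So for all large $k$ the first case occurs, that is, $z\in C_i$ for all $i\in I(k)$. By Condition 5(ii), $z\in C$. ■

**Remark 7** The derivation of (11) does not use the fact that $z$ is a cluster point. After truncation at a level depending on $z$, the iterates are quasi-Fejér monotone with respect to every $z\in\operatorname{cl}S$, feasible or not. This is why convergence can be proved before feasibility.

## 5 Convergence with Diminishing Weights

To remove Condition 5 we need one more property of $D$. Its proof uses two devices found in Pauwels [12, Lemmas 1 and 4]: the blow-up of $D$ along a chord, and the reflection of $z$ in a nearby point.

**Proposition 8** *For every $z\in\operatorname{cl}S$ there is a $\rho_0>0$ such that*

$$D(z,p)\le2D(y,p)+1\quad\text{whenever }p,y\in S,\ \|y-z\|<\rho_0.\tag{13}$$

**Proof.** Let $g$ be as in (4). It is continuous and $g(z)=0$. By this and Definition 10(iv), we can choose $\rho_0$ so that, within distance $2\rho_0$ of $z$, we have $g\le1$ on $\operatorname{cl}S$ and $D(z,\cdot)\le1$ on $S$. Let $y$ be as in (13) and put $q:=2y-z$.

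Suppose that $q\notin S$. Then the segment $(y,q]$ contains a boundary point $b$ of $S$, and $z-b=\kappa(y-b)$ for some $\kappa\ge2$. For $0<s\le1$, the point $b_s:=b+s(y-b)$ lies in $S$ and within distance $2\rho_0$ of $z$. Therefore

$$1\ge D(z,b_s)=f(z)-f(b_s)-(\kappa-s)\langle\nabla f(b_s),y-b\rangle.$$

As $s\to0^+$ we have $f(b_s)\to f(b)$, so the right-hand side tends to $+\infty$ by the Legendre property (16). This is impossible, and hence $q\in S$.

Since $y$ is the midpoint of $z$ and $q$, identity (4) now gives

$$D(z,p)\le D(z,p)+D(q,p)=g(q)+2D(y,p)\le1+2D(y,p).\qquad■$$

The next theorem is the Bregman counterpart of [1, Theorem 1]. Censor, Reem and Zaknoon [6, Theorem 5.1] extended that Euclidean result in a different direction, to continuous cutters. We know of no earlier version for the scheme (7) in the present generality.

**Theorem 9** *Let $f$ be as in Theorem 6 and let Assumption 2 hold. For every $x^0\in S$ and arbitrary weights as in (7), the sequence $\{x^k\}$ converges to a point $z\in\operatorname{cl}S$. Moreover, $z\in C_i$ for every $i$ with $\sum_kw_i^k=\infty$.*

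**Proof.** As in the proof of Theorem 6, $\sum_kr_k<\infty$ and there is a cluster point $z\in\operatorname{cl}S$. Choose $\rho$ and $\delta$ as there, with $\rho\le\rho_0$. Write $a_k:=D(z,x^k)$ and $e_i^k:=D(p_i^k,x^k)+D(x^{k+1},p_i^k)$, so that $r_k=\sum_iw_i^ke_i^k$. For $1\le i\le m+1$, (5) and (3) give

$$D(z,p_i^k)\le a_k\ \text{ if }z\in C_i,\qquad\qquad e_i^k\ge\delta-a_k\ \text{ if }z\notin C_i.\tag{14}$$

This time put $t_k:=\min\{\delta/2,a_k\}$, and let $M:=2+2/\delta$. We claim that

$$t_{k+1}\le t_k+Mr_k\quad\text{for all }k\ge0.\tag{15}$$

This is clear if $a_k\ge\delta/2$, so assume $a_k<\delta/2$. Then $t_k=a_k$, and $e_i^k\ge\delta/2$ whenever $z\notin C_i$.

Suppose first that $\|x^{k+1}-z\|\ge\rho$. If $z\in C_i$, then (3) and (14) give

$$\delta\le D(z,p_i^k)+D(x^{k+1},p_i^k)\le a_k+e_i^k.$$

So $e_i^k\ge\delta/2$ for every $i$, and $t_{k+1}\le\delta/2\le r_k$.

Suppose next that $\|x^{k+1}-z\|<\rho$. If $z\notin C_i$, then (13) with $y=x^{k+1}$ gives $D(z,p_i^k)\le2e_i^k+1\le Me_i^k$. Together with (10) and (14), this yields

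$$t_{k+1}\le a_{k+1}\le\sum_{i=1}^{m+1}w_i^kD(z,p_i^k)\le a_k+Mr_k.$$

This proves (15). Exactly as in Theorem 6, it follows that $a_k\to0$ and $x^k\to z$. If $z\notin C_i$, then (14) gives $r_k\ge w_i^k\delta/2$ for all large $k$, and so $\sum_kw_i^k<\infty$. ■

In the notation of (6), the limit is feasible whenever $\sum_kv_i^k\lambda_i^k=\infty$ for all $i$. In particular, the condition $\sum_kv_i^k=\infty$ of [1] suffices when the relaxation parameters are bounded away from zero.

Divergence cannot be omitted. For $f(x)=x^2/2$ on $R$, $m=1$ and $C_1=\{0\}$, we have $x^k=x^0\prod_{j<k}(1-w_1^j)$. The limit is infeasible if $x^0\ne0$ and the weights $w_1^j$ are summable and less than $1$.

## 6 An Example: Truncation for Entropy Projections

Let $f(x)=x_1\log x_1+x_2\log x_2$ on $R^2_+$. This is a Legendre function and a Bregman function [8, Lemma 2.1.3], with

$$D(x,y)=\sum_{j=1}^2\left(x_j\log(x_j/y_j)-x_j+y_j\right).$$

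The lines $C_1=\{x\mid x_1=x_2\}$ and $C_2=\{x\mid x_1=2x_2\}$ satisfy Assumption 2, and their only common point lies on the boundary of the zone.

Take $z=(1,0)$, $x^0=(1,\eta)$ with $0<\eta<1$, and $w_1^0=1$. Then $x^1=(\sqrt\eta,\sqrt\eta)$ and

$$D(z,x^0)=\eta,\qquad r_0=(1-\sqrt\eta)^2,\qquad D(z,x^1)=\tfrac12\log(1/\eta)-1+2\sqrt\eta.$$

As $\eta\to0$, the starting point tends to $z$ and $r_0$ stays below $1$, while $D(z,x^1)\to\infty$. Thus the increase of the untruncated distance is not bounded by any fixed multiple of $r_0$, even for starting points arbitrarily close to $z$. The truncated distance does satisfy such a bound, by Remark 7.

## 7 Appendix: Bregman Functions and Bregman Projections

We record the definitions and the standard facts used above.

**Definition 10** *Let $S\subseteq R^n$ be nonempty, open and convex. A function $f:\operatorname{cl}S\to R$, with $D$ given by (1), is a Bregman function with zone $S$ if:*

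*(i) $f$ is continuous and strictly convex on $\operatorname{cl}S$;*

*(ii) $f$ is continuously differentiable on $S$;*

*(iii) $\{y\in S\mid D(x,y)\le\alpha\}$ is bounded for all $x\in\operatorname{cl}S$ and $\alpha\in R$;*

*(iv) $D(z,y^k)\to0$ whenever $y^k\in S$ and $y^k\to z$.*

We set $f=+\infty$ outside $\operatorname{cl}S$. The definition in [5] lists a fifth property, which is redundant [14] and is not assumed here.

**Definition 11** *A closed proper convex function $f$ is a Legendre function if $S=\operatorname{int}(\operatorname{dom}f)$ is nonempty, $f$ is differentiable and strictly convex on $S$, and*

$$\lim_{s\to0^+}\langle\nabla f(b+s(y-b)),y-b\rangle=-\infty\quad\text{for all }b\in\operatorname{bd}S,\ y\in S.\tag{16}$$

The following is part of Rockafellar [13, Theorem 26.5].

**Theorem 12** *The gradient of a Legendre function $f$ is a bijection from $\operatorname{int}(\operatorname{dom}f)$ onto the convex set $\operatorname{int}(\operatorname{dom}f^*)$, where $f^*$ is the conjugate of $f$.*

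The last proposition is also classical; see [3, Section 3], [4] and [8, Chapter 2]. We include its proof for completeness.

**Proposition 13** *Let $f$ be as in Theorem 6, let $\Omega$ be a closed convex set that meets $S$, and let $y\in S$. Then $D(\cdot,y)$ has a unique minimizer $p$ over $\Omega\cap\operatorname{cl}S$. This point lies in $S$, and $D(u,p)\le D(u,y)-D(p,y)$ for all $u\in\Omega\cap\operatorname{cl}S$.*

**Proof.** The function $h:=D(\cdot,y)$ is continuous, strictly convex and nonnegative on $\operatorname{cl}S$, and $h(y)=0$. It has a positive minimum on a small sphere about $y$, so by convexity it grows at least linearly outside that sphere. Hence $p$ exists and is unique.

Suppose that $p\in\operatorname{bd}S$, and take $q\in\Omega\cap S$. By (16), the continuous function $s\mapsto h(p+s(q-p))$ has a negative derivative for all small $s>0$, which contradicts minimality. So $p\in S$.

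For $u\in\Omega\cap\operatorname{cl}S$, the first-order condition at $p$ now reads

$$0\le\langle\nabla f(p)-\nabla f(y),u-p\rangle=D(u,y)-D(u,p)-D(p,y).\qquad■$$
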